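\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{known}{Local theory}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rate}{rate}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\Xs}{X_\star}
\newcommand{\ys}{y_\star}
\newcommand{\rs}{r_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{Over-Relaxed Augmented Lagrangian Methods Find Strictly Complementary Multipliers in Low-Rank Semidefinite Programming}
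\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding, Lu, and Yang proved that the subproblems of the augmented Lagrangian method (ALM) for a primal simple semidefinite program (SDP) have low rank and are uniformly well conditioned once the multiplier is near a \emph{strictly complementary} dual solution. We ask whether ALM ever gets there. The answer depends on the length $\theta$ of the multiplier step. For the classical step $\theta=1$, and for every shorter one, it need not. We give an SDP with a rank-one solution on which, for every penalty and an open set of starting points, every subproblem along the trajectory has a unique solution of Barvinok--Pataki rank. For $1<\theta<2$, we prove that the multipliers converge to a strictly complementary solution from almost every start in any given ball, so the subproblems eventually have the rank of the SDP solution. This requires that the penalty $\rho$ make $\rho(\theta-1)/(2-\theta)$ exceed an explicit constant, together with a weak condition that holds for generic costs and under the standard hypotheses of low-rank recovery. Examples show that neither requirement can be removed. The method uses no barrier and no added noise, and its subproblems are unchanged.
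\end{abstract}

\section{Introduction}

Many solvers for large semidefinite programs (SDPs) combine the augmented Lagrangian method (ALM) \cite{rock} with the Burer--Monteiro factorization $X=FF^\top$ \cite{bm}. The factorization is applied to the subproblems, so its usefulness depends on the rank of \emph{their} solutions.

Ding, Lu, and Yang \cite{dly} studied this rank for primal simple SDPs, which have a unique primal solution $\Xs$ and at least one strictly complementary dual solution. If the multiplier is close to such a dual solution, then the subproblem has a unique solution of rank $\rank\Xs$, and gradient descent on the factorized subproblem converges locally at a uniform linear rate. They also showed that closeness to an arbitrary dual solution is not enough.

\medskip\noindent\textbf{The challenge: ALM chooses its own dual solution.}
Primal simplicity does not require dual uniqueness, and this is what lets it cover problems such as matrix completion \cite{du}. The strictly complementary solutions form the relative interior of the dual solution set. ALM is a proximal method on the dual and approaches this set from outside, so it may well stop on the relative boundary. The high-rank examples in \cite[Section 3.2]{dly} do not show what happens in the long run, because on them ALM reaches a dual solution in one step. This leads to our question:
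\begin{center}
\textit{Does ALM converge to a strictly complementary dual solution,\\ so that its subproblems eventually have low rank?}
\end{center}

\noindent\textbf{Our contribution.}
We study the multiplier update $y\leftarrow y+\theta\rho(b-\A X)$ with penalty $\rho>0$ and step length $\theta\in(0,2)$. Steps longer than one are a familiar way to gain speed \cite{eb,wgy}. We show that they also change the kind of solution that is found. The relevant quantity is
\begin{equation}\label{eq:chi}
\chi=\rho\,\frac{\theta-1}{2-\theta}.
\end{equation}
\begin{itemize}
\item \textbf{Over-relaxation selects strict complementarity} (Theorem~\ref{thm:main}). If $\chi$ exceeds an explicit constant and a condition we call visibility holds, the limit is strictly complementary for almost every start. The guarantees of \cite{dly} then apply to all but finitely many subproblems.
\item \textbf{The classical method can keep high rank forever} (Theorem~\ref{thm:neg}). On one fixed SDP with a rank-one solution, an open set of starts produces subproblems of Barvinok--Pataki rank at every iteration whenever $\chi<1/2$. This includes $\theta\le1$ with any penalty. On the same SDP, $\chi>1$ gives a strictly complementary limit for almost every nearby start.
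\item \textbf{Necessity of visibility} (Proposition~\ref{prop:invisible}). Without it, an open set of starts can miss strict complementarity for arbitrarily large $\chi$. Even then, Theorem~\ref{thm:main} shows that the surplus eigenvalues of the primal iterates decay faster than $(\theta-1)^{2t}$.
\end{itemize}

\noindent\textbf{Paper organization.}
Section~\ref{sec:prelim} sets up the problem and defines visibility. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:sens} gives the two counterexamples. The appendix contains the proofs of three auxiliary lemmas and a version for linear programs.

\subsection{Related work}

\textbf{Convergence and rank identification.}
When a strictly complementary pair exists, error bounds \cite{sturm} give linear convergence of ALM \cite{cst,ldz}, but do not say which solution is the limit. Rank identification results \cite{hl,kjy,jiang,dly} assume strict complementarity at the limit or at a nearby reference point. Without it, the theory of \cite{fmp} places the rank between $\rank\Xs$ and the corank of the limiting slack. Theorem~\ref{thm:neg} attains the upper end. The local dynamics of ADMM near degenerate solutions are studied in \cite{ky}.

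\smallskip\noindent\textbf{Selecting strictly complementary solutions.}
The central path converges to a maximally complementary pair \cite{hkr}. The closest result for first-order methods is that of Ding and Yang \cite{dy}. They observe that standard PDHG and ADMM do not guarantee a strictly complementary limit, and they obtain one from a new log-determinant variant of PDHG. We are not aware of an earlier guarantee for the ordinary quadratic augmented Lagrangian, whose iterates can have exactly low rank.

\smallskip\noindent\textbf{Sources of the techniques.}
The idea that overshooting a projection carries an iterate into a convex set goes back to Motzkin and Schoenberg \cite{ms}. As in saddle avoidance proofs \cite{lee}, we show that a local set is null and then pull it back. Our map, however, is nonexpansive and need not be differentiable at the points to be avoided, so there is no unstable direction to exploit. Lemma~\ref{lem:osc} instead adapts to cones the principle behind Pringsheim's theorem, that a positive sequence is governed by a positive characteristic root. Its last step is a summation argument in the style of Datko \cite{datko}.

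\section{Preliminaries: Basic setup, primal simplicity, and visibility}\label{sec:prelim}

\subsection{Basic setup and notation}

Given $C\in\Sym^n$, a linear map $\A:\Sym^n\to\R^m$, and $b\in\R^m$, write $Z(y)=C-\A^*y$ and consider
\[
\text{(P)}\quad \min\{\ip CX:\A X=b,\ X\succeq0\},\qquad
\text{(D)}\quad \max\{\ip by: Z(y)\succeq0\}.
\]
Let $\mathcal D$ and $\mathcal Y$ be the feasible set and the solution set of (D). With
$\mathcal L_\rho(X,y)=\ip CX+\ip y{b-\A X}+\frac\rho2\nm{\A X-b}^2$, the method is
\begin{equation}\label{eq:alm}\tag{ALM$_\theta$}
X_t\in\argmin_{X\succeq0}\mathcal L_\rho(X,y_t),\qquad
z_t=y_t+\rho(b-\A X_t),\qquad y_{t+1}=y_t+\theta(z_t-y_t).
\end{equation}
A matrix $X$ solves the subproblem at $y$ if and only if
\begin{equation}\label{eq:kkt}
z=y+\rho(b-\A X),\qquad X\succeq0,\qquad Z(z)\succeq0,\qquad Z(z)X=0 .
\end{equation}
Then $\ip{y+\rho b-z}{z'-z}=-\rho\ip X{Z(z')}\le0$ for all $z'\in\mathcal D$, so $z$ is the projection $\Pi_{\mathcal D}(y+\rho b)$. Hence the multipliers do not depend on the choice of $X_t$. They obey
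\[
y_{t+1}=\mathcal T(y_t),\qquad \mathcal T(y)=(1-\theta)y+\theta\,\Pi_{\mathcal D}(y+\rho b).
\]
For two triples $(y,X,z)$ and $(y',X',z')$ satisfying \eqref{eq:kkt}, put $\Delta y=y-y'$ and $\Delta z=z-z'$. Expanding $\ip{Z(z)-Z(z')}{X-X'}$ gives
\begin{equation}\label{eq:mono}
0\le\rho\ip{Z(z)}{X'}+\rho\ip{Z(z')}{X}=\ip{\Delta z}{\Delta y-\Delta z}\le\tfrac14\nm{\Delta y}^2 .
\end{equation}
It follows that $\nm{\Delta z}$ and $\nm{\Delta y-\Delta z}$ are at most $\nm{\Delta y}$, and that
\begin{equation}\label{eq:fejer}
\nm{\mathcal T(y)-\mathcal T(y')}^2\le\nm{\Delta y}^2-\theta(2-\theta)\nm{\Delta y-\Delta z}^2 .
\end{equation}

\paragraph{Notation}
Unmarked norms are Euclidean norms of vectors and operator norms of matrices and linear maps. Matrix spaces carry the trace inner product. We write $\sigma_{\min>0}$ for the smallest nonzero singular value, $\lambda_j(X)$ for the $j$th largest eigenvalue, and $\dagger$ for the pseudoinverse. A set is \emph{null} if it has Lebesgue measure zero. For a sequence $(x_t)$, we put
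\[
\rate(x_t)=\limsup_{t\to\infty}\nm{x_t}^{1/t}.
\]

\subsection{Primal simplicity}

Throughout Sections~\ref{sec:prelim} and \ref{sec:main} we work under the hypotheses of \cite{dly}, leaving out the ranks $0$ and $n$.

\begin{assum}[Primal simplicity and dual Slater]\label{as}
Problem (P) has a unique solution $\Xs$, of rank $\rs$ with $0<\rs<n$. Some $\ys\in\mathcal D$ is strictly complementary, that is, $\ker Z(\ys)=\range\Xs$. Some $\hat y$ satisfies $Z(\hat y)\succ0$.
\end{assum}

The last condition makes every subproblem coercive. Let the orthonormal columns of $V\in\R^{n\times\rs}$ span $\range\Xs$, and let $P_\perp=I-VV^\top$. The map $\A_V(S)=\A(VSV^\top)$ is injective because $\Xs$ is unique. We have $\mathcal Y=\mathcal D\cap(\ys+L)$, where
\[
L=\{w\in\R^m:(\A^*w)V=0\}.
\]
Put $\delta=\sigma_{\min>0}(Z(\ys))$, and let $\varsigma$ be the smallest nonzero singular value of $w\mapsto(\A^*w)V$.

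\begin{known}[{\cite[Sections 3 and 4]{dly}}]
Let $\bar y\in\mathcal Y$ be strictly complementary, and fix $\rho>0$ and $r\ge\rs$. There is $c>0$ such that the following hold whenever $\nm{y-\bar y}\le c$. The subproblem at $y$ has a unique solution, of rank $\rs$. Gradient descent on $\R^{n\times r}\ni F\mapsto\mathcal L_\rho(FF^\top,y)$, with stepsize $\eta\le c$ and initial point satisfying $\nm{FF^\top-\Xs}_F\le c$, reduces the squared distance to the set of global minimizers by the factor $(1-c\eta)^j$ in $j$ steps.
\end{known}

The next lemma is standard; see \cite{eb,sturm,ldz}. A proof is in Appendix~\ref{app:lem}.

\begin{lem}[Linear convergence]\label{lem:lin}
For $\theta\in(0,2)$, the sequence $y_t$ converges to some $\bar y\in\mathcal Y$, with $\rate(y_t-\bar y)<1$. Moreover, $\nm{\bar y-y}\le\nm{y_0-y}$ for every $y\in\mathcal Y$.
\end{lem}

\subsection{Deficient and visible dual solutions}

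\begin{mydef}
A point $\bar y\in\mathcal Y$ is \emph{deficient} if it is not strictly complementary. A deficient $\bar y$ is \emph{visible} if there are $u\in\ker Z(\bar y)$ and $v\in\range\Xs$ with $\A(uv^\top+vu^\top)\notin\range\A_V$.
\end{mydef}

Visibility asks that the constraints detect at least one rotation of $\range\Xs$ into the surplus kernel of $Z(\bar y)$. The following criteria are proved in Appendix~\ref{app:lem}.

\begin{lem}[Sufficient conditions for visibility]\label{lem:vis}
Every deficient dual solution is visible in each of the following cases.
\begin{enumerate}
\item[(i)] $\A$ is injective on the tangent space $\{HV^\top+VH^\top:H\in\R^{n\times\rs}\}$.
\item[(ii)] (P) is the nuclear norm SDP for matrix completion, and the sampling operator is injective on the tangent space to the fixed-rank matrices at the completed matrix.
\item[(iii)] $C$ lies outside a null set that depends only on $\A$.
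\end{enumerate}
\end{lem}

Injectivity on the tangent space and the existence of a strictly complementary certificate are the two properties established in the usual proofs of exact recovery \cite{cr,csv}.

\section{Strict complementarity of the limit of \eqref{eq:alm}}\label{sec:main}

For a radius $R\ge\delta/\nm\A$, define
\[
\kappa_R=\frac{\nm\A^2R^2\,\bigl(\nm{Z(\ys)}+\nm\A R\bigr)}{2\,\sigma_{\min>0}(\Xs)\,\varsigma^2\delta^2}.
\]
Let $\mathcal S_R$ be the closed ball of radius $R$ about $\ys$. If this ball contains $\mathcal Y$, take $\mathcal S_R=\R^m$ instead.

\begin{thm}\label{thm:main}
Suppose Assumption~\ref{as} holds, $\theta\in(1,2)$, and $\rho(\theta-1)/(2-\theta)>\kappa_R$. Write $\bar y=\lim y_t$.

(1) Strictly complementary limit: If every deficient dual solution is visible, then $\bar y$ is strictly complementary for all $y_0\in\mathcal S_R$ outside a closed null set.

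(2) Decay of the surplus spectrum: For every $y_0\in\mathcal S_R$, with or without visibility,
\[
\rate(y_t-\bar y)\le\theta-1,\qquad \rate(X_t-\Xs)\le\theta-1,\qquad
\rate\bigl(\lambda_{\rs+1}(X_t)\bigr)<(\theta-1)^2 .
\]
\end{thm}

Since $y_t\to\bar y$ and $X_t\to\Xs$, the local theory gives the following.

\begin{cor}
In the setting of Theorem~\ref{thm:main}(1), fix $r\ge\rs$. For almost every $y_0\in\mathcal S_R$ and all large $t$, the subproblem at $y_t$ has a unique solution, of rank $\rs$. Gradient descent on its width-$r$ factorization, started at a factor of $X_{t-1}$, converges linearly to a global minimizer, with a stepsize and rate independent of $t$.
\end{cor}

\begin{rem}[Choice of parameters]
The threshold can be met by increasing $\rho$ for any fixed $\theta>1$, or by moving $\theta$ toward $2$ for any fixed $\rho$. If $\mathcal Y$ is bounded, one choice serves almost every start in $\R^m$. Some starts must be excluded, because deficient solutions are fixed points.
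\end{rem}

\begin{rem}[Inexact solves]
By \eqref{eq:fejer}, errors of total norm $\epsilon$ in the multiplier updates move the trajectory by at most $\epsilon$. For a nonexceptional $y_0$ and small enough $\epsilon$, depending on $y_0$, the multipliers therefore still end up in the region covered by the local theory.
\end{rem}

\begin{rem}[The mechanism]
Put $a=\theta-1$. A visible rotation gives an error mode that is multiplied by about $-a$ at each step. If the range of $X_t\succeq0$ is tilted by an angle of order $a^t$, then $X_t$ has mass of order $a^{2t}$ on the surplus kernel. This mass has a fixed sign, and it pushes the multiplier toward the relative interior of $\mathcal Y$. We show that a trajectory with a deficient limit cannot carry that much mass. Its alternating mode must therefore have amplitude zero, and this happens only on a null set.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:main}}

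In the rest of this section $a=\theta-1\in(0,1)$, so that $\chi=\rho a/(1-a)$.

\paragraph{A local modulus}
Fix $\bar y\in\mathcal Y$. Put $\bar Z=Z(\bar y)$, $K=\ker\bar Z$, and $U=K\cap(\range\Xs)^\perp$, with orthogonal projectors $P_K$ and $P_U$. Define
\[
N=\{w\in\R^m:P_K(\A^*w)V=0\}\supseteq L,\qquad
\mathcal C=\{\Pi_N\A P:P\succeq0,\ \range P\subseteq U\}.
\]
Let $M$ be the positive semidefinite operator on $N$ given by
\[
\ip{w'}{Mw}=2\tr\bigl(\Xs(\A^*w')\bar Z^\dagger(\A^*w)\bigr).
\]
For $w\in N$, the columns of $(\A^*w)V$ lie in $\range\bar Z$. Hence $\ker M=L$, and the smallest positive eigenvalue $\mu$ of $M$ satisfies
\begin{equation}\label{eq:mu}
\mu\ge2\,\sigma_{\min>0}(\Xs)\,\varsigma^2/\nm{\bar Z},
\end{equation}
with $\mu=\infty$ if $N=L$. Next, $\bar y-\ys\in L$, and every $p=\Pi_N\A P\in\mathcal C$ satisfies
\begin{equation}\label{eq:acute}
\ip{\bar y-\ys}{p}=\ip{Z(\ys)}{P}\ge\delta\tr P\ge\delta\nm p/\nm\A .
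\end{equation}
In particular, $\mathcal C$ is closed. Let $\sigma$ be the largest number in $(0,1]$ with $\nm{\Pi_Lp}\ge\sigma\nm p$ on $\mathcal C$, and set
\[
\alpha(\bar y)=\mu\sigma^2 .
\]
If $\nm{\bar y-\ys}\le R$, then \eqref{eq:acute} gives $\sigma\ge\delta/(\nm\A R)$. With \eqref{eq:mu}, this yields $\alpha(\bar y)\ge1/\kappa_R$.

For a trajectory with limit $\bar y$, write
\[
Z_t=Z(z_t),\qquad \pi_t=\tr(P_\perp X_t),\qquad \zeta_t=\tr(P_KZ_t).
\]
The theorem rests on two propositions.

\begin{prop}[Fast decay of the nonnegative parts]\label{prop:decay}
If $y_t\to\bar y$ and $\chi\alpha(\bar y)>1$, then
\[
\rate(z_t-\bar y)<a,\quad \rate(y_t-\bar y)\le a,\quad \rate(X_t-\Xs)\le a,\quad \rate(\pi_t+\zeta_t)<a^2 .
\]
\end{prop}

\begin{prop}[Avoidance]\label{prop:null}
The set of $y_0\in\R^m$ whose limit $\bar y$ is deficient, visible, and satisfies $\chi\alpha(\bar y)>1$ is null.
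\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $y_0\in\mathcal S_R$, Lemma~\ref{lem:lin} gives $\nm{\bar y-\ys}\le R$, so $\chi\alpha(\bar y)>1$. Part (2) follows from Proposition~\ref{prop:decay}, since $\lambda_{\rs+1}(X_t)\le\pi_t$ by interlacing. The exceptional set in part (1) is null by Proposition~\ref{prop:null}. It is closed because $y_0\mapsto\bar y$ is nonexpansive and the deficient solutions form a closed set.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:decay}}

\subsubsection{A key lemma on recurrences driven by a cone}

\begin{lem}\label{lem:osc}
Let $N,M,\mathcal C$ and $\alpha=\alpha(\bar y)$ be as above. Suppose $u_t\in N$, $p_t\in\mathcal C$, and $\epsilon_t\ge0$ satisfy $\rate(u_t)<1$, $\rate(\epsilon_t)<1$, and
\begin{align}
\nm{u_t-u_{t+1}-\rho M(u_{t+1}+au_t)-p_t}&\le\epsilon_t,\label{eq:rec}\\
\ip{u_t}{p}&\le\epsilon_t\nm p\quad\text{for all }p\in\mathcal C.\label{eq:polar}
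\end{align}
Put $\gamma_0=\max\{0,\frac{1-a\rho\alpha}{1+\rho\alpha}\}$, read as $0$ if $\alpha=\infty$, and $\gamma=\max\{\gamma_0,\rate(\epsilon_t)\}$. Then:
\begin{enumerate}
\item[(a)] $\rate(p_t)\le\gamma$;
\item[(b)] $\rate(u_t)\le\max\{\gamma,a_0\}$, where $a_0<a$ depends only on $a,\rho,M$;
\item[(c)] $\rate\bigl(\sum_{j=0}^d\phi_ju_{t+j}\bigr)\le\gamma$ for some $d\ge0$ and positive numbers $\phi_0,\dots,\phi_d$.
\end{enumerate}
\end{lem}

\begin{proof}
Use an orthonormal eigenbasis of $M$, with eigenvalues $\mu_i$. By \eqref{eq:rec},
\begin{equation}\label{eq:coord}
|u^i_{t+1}-\beta_iu^i_t|\le\nm{p_t}+\epsilon_t,\qquad \beta_i=\frac{1-a\rho\mu_i}{1+\rho\mu_i}.
\end{equation}
Here $\beta_i=1$ on $L$. Otherwise $\mu_i\ge\alpha$, so $-a<\beta_i\le\gamma_0$.

\underline{Filtering out the alternating modes.}
The polynomial $\phi(s)=\prod_{\beta_i<0}(s-\beta_i)=\sum_{j=0}^d\phi_js^j$ has positive coefficients. Put $\tilde u_t=\sum_j\phi_ju_{t+j}$, and define $\tilde p_t$ and $\tilde\epsilon_t$ in the same way. By positivity, $\tilde p_t\in\mathcal C$, and the filtered sequences satisfy \eqref{eq:rec}--\eqref{eq:coord}. By \eqref{eq:acute}, the norm of a sum of elements of $\mathcal C$ is comparable to the sum of their norms. Thus $\nm{\tilde p_t}$ is comparable to $\sum_{j\le d}\nm{p_{t+j}}$, and $\rate(\tilde p_t)=\rate(p_t)<1$, where the inequality follows from \eqref{eq:rec}.

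Suppose $\beta_i<0$. Since $s-\beta_i$ divides $\phi$, the number $\tilde u^i_t$ is a fixed linear combination of the differences $u^i_{t+j+1}-\beta_iu^i_{t+j}$ with $0\le j<d$. Hence $|\tilde u^i_t|=O(\nm{\tilde p_t}+\tilde\epsilon_t)$. If $0\le\beta_i\le\gamma_0$, we solve the filtered recurrence \eqref{eq:coord} forward from time $T$. If $\beta_i=1$, we solve it backward, using $\tilde u_t\to0$. Together, the three cases give
\begin{equation}\label{eq:conv}
\sum_{t\ge T}x^{t-T}\nm{\tilde u_t}\le c\Bigl(\nm{\tilde u_T}+\sum_{t\ge T}x^{t-T}\bigl(\nm{\tilde p_t}+\tilde\epsilon_t\bigr)\Bigr)
\qquad(1<x<1/\gamma),
\end{equation}
where $c$ is independent of $T$ and locally bounded in $x$. In particular, $\rate(\tilde u_t)\le\max\{\gamma,\rate(p_t)\}$, so (c) follows from (a). So does (b): solve \eqref{eq:coord} backward on $L$ and forward elsewhere, and let $a_0$ be the largest modulus of a negative $\beta_i$, or $0$ if there is none.

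\underline{Excluding slow positive modes.}
Suppose (a) fails, so that $x_0=1/\rate(p_t)$ lies in $(1,1/\gamma)$. Let $x\in[\frac{1+x_0}2,x_0)$. The constants below are independent of $x$ and $T$. Define the convergent sums
\[
\hat u=\sum_{t\ge T}x^{t-T}\tilde u_t,\qquad
\hat p=\sum_{t\ge T}x^{t-T}\tilde p_t\in\mathcal C,\qquad
n_T=\nm{\tilde u_T}+\sum_{t\ge T}x_0^{t-T}\tilde\epsilon_t .
\]
Summing \eqref{eq:rec} and \eqref{eq:polar}, and using $\sum_{t\ge T}x^{t-T}\tilde u_{t+1}=(\hat u-\tilde u_T)/x$, we obtain
\begin{equation}\label{eq:sum}
(sI-\rho M)\hat u=\frac{x}{1+ax}\,\hat p+O(n_T),\qquad
\ip{\hat u}{\hat p}\le n_T\nm{\hat p},\qquad s=\frac{x-1}{1+ax}.
\end{equation}
Because $1/x_0>\gamma_0$, the number $s$ stays in a compact subset of $(0,\rho\alpha)$. So $(sI-\rho M)^{-1}$ is bounded, and
\[
\ip{\hat p}{(sI-\rho M)^{-1}\hat p}\ge\Bigl(\frac{\sigma^2}s-\frac{1-\sigma^2}{\rho\mu-s}\Bigr)\nm{\hat p}^2
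=\frac{\rho\alpha-s}{s(\rho\mu-s)}\nm{\hat p}^2 .
\]
If $N=L$, the coefficient is $1/s$. Comparing with \eqref{eq:sum} gives $\nm{\hat p}=O(n_T)$. By \eqref{eq:acute}, it follows that $\sum_{t\ge T}x^{t-T}\nm{\tilde p_t}=O(n_T)$.

Insert this in \eqref{eq:conv} and let $x\uparrow x_0$. The tails $\Sigma_T=\sum_{t\ge T}x_0^t\nm{\tilde u_t}$ are then finite, and for some $c>1$,
\[
\Sigma_T\le c(\Sigma_T-\Sigma_{T+1})+c\sum_{t\ge T}x_0^t\tilde\epsilon_t .
\]
The last sum decays geometrically in $T$, and hence so does $\Sigma_T$. Therefore $\rate(\tilde u_t)<1/x_0$. Now \eqref{eq:rec} gives $\rate(\tilde p_t)<1/x_0$, contradicting the definition of $x_0$.
\end{proof}

\subsubsection{Application to the trajectory}

\begin{proof}[Proof of Proposition~\ref{prop:decay}]
Put $v_t=y_t-\bar y$, $w_t=z_t-\bar y$, and $E_t=X_t-\Xs$. The iteration reads $v_t=w_t+\rho\A E_t$ and $v_{t+1}=w_t-a\rho\A E_t$. Hence
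\begin{equation}\label{eq:exact}
w_t-w_{t+1}=\rho\A(E_{t+1}+aE_t),\qquad v_{t+1}=-av_t+\theta w_t .
\end{equation}

\underline{First bounds.}
Apply \eqref{eq:mono} with the triple $(\bar y,\Xs,\bar y)$. It shows that $w_t$ and $\A E_t$ are $O(\nm{v_t})$, and that $\ip{\bar Z}{X_t}=O(\nm{v_t}^2)$. So $\ip{Z(\hat y)}{X_t}=\ip{\bar Z}{X_t}+\ip{\bar y-\hat y}{\A X_t}$ is bounded, and therefore $X_t$ is bounded. Similarly,
\[
\delta\pi_t\le\ip{Z(\ys)}{E_t}=\ip{\bar Z}{X_t}+\ip{\bar y-\ys}{\A E_t}=O(\nm{v_t}).
\]
We also have $\nm{P_\perp X_t}_F^2\le\nm{X_t}\pi_t$. This gives the first estimate below, and injectivity of $\A_V$ then gives the second:
\begin{equation}\label{eq:E}
E_t=VV^\top E_tVV^\top+O(\sqrt{\pi_t}),\qquad \nm{E_t}=O(\nm{v_t}+\sqrt{\pi_t}).
\end{equation}
By Lemma~\ref{lem:lin}, all of $v_t,w_t,\pi_t,E_t$ have rate less than one.

\underline{Linearization.}
Put $e_t=\nm{w_t}\nm{E_t}$, $u_t=\Pi_Nw_t$, and $P_t=P_UX_tP_U\succeq0$. The equation $Z_tX_t=0$ says
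\[
\bar ZE_t-(\A^*w_t)\Xs=(\A^*w_t)E_t=O(e_t).
\]
Multiplying on the left by $P_K$ shows that $w_t=u_t+O(e_t)$. Multiplying by $\bar Z^\dagger$ instead gives $(I-P_K)E_t=\bar Z^\dagger(\A^*u_t)\Xs+O(e_t)$. Since $\Xs(I-P_K)=0$, we conclude that
\begin{equation}\label{eq:blocks}
E_t=P_KE_tP_K+\bar Z^\dagger(\A^*u_t)\Xs+\Xs(\A^*u_t)\bar Z^\dagger+O(e_t),\qquad
\pi_t=\tr P_t+O(e_t).
\end{equation}
The matrix $P_KE_tP_K-P_t$ has the form $GV^\top+VG^\top$ with $\range G\subseteq K$, and $\A$ maps such matrices into $N^\perp$. Hence
\[
\Pi_N\A E_t=Mu_t+\Pi_N\A P_t+O(e_t).
\]
Projecting \eqref{eq:exact} onto $N$ now gives \eqref{eq:rec}, with
\[
p_t=\rho\,\Pi_N\A(P_{t+1}+aP_t)\in\mathcal C,\qquad \epsilon_t=c(e_t+e_{t+1}).
\]
If $P\succeq0$ and $\range P\subseteq U$, then $\ip{w_t}{\A P}=-\ip{Z_t}P\le0$. So $\ip{u_t}{\Pi_N\A P}\le O(e_t)\tr P$, and \eqref{eq:acute} gives \eqref{eq:polar} after enlarging $c$.

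\underline{Comparing the rates.}
Let $\nu,\omega,\varpi,\xi$ be the rates of $v_t,w_t,\pi_t,E_t$. Lemma~\ref{lem:osc} applies with $\gamma\le\max\{\gamma_0,\omega\xi\}$. The hypothesis $\chi\alpha>1$ is equivalent to $\gamma_0<a^2$.

Part (b) gives $\omega\le\max\{\gamma_0,a_0,\omega\xi\}$. Since $\xi<1$, this forces $\omega<a$, and then $\nu\le a$ by \eqref{eq:exact}. By \eqref{eq:acute}, $\tr P_t=O(\nm{p_t})$. So part (a), \eqref{eq:blocks}, and \eqref{eq:E} give
\[
\varpi\le\gamma\le\max\{\gamma_0,\ \omega a,\ \omega\sqrt\varpi\}.
\]
It follows in turn that $\varpi<a^2$, $\xi\le a$, and $\gamma<a^2$.

Finally, $0\le\zeta_t=-\ip{\A P_K}{u_t}+O(e_t)$. Therefore $\phi_0\zeta_t\le\sum_j\phi_j\zeta_{t+j}$, and the right side has rate at most $\gamma$ by part (c).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:null}}

We need the following fact, proved in Appendix~\ref{app:lem}.

\begin{lem}[Preimages of null sets]\label{lem:pull}
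Let $\mathcal D$ be any nonempty closed convex semialgebraic set, and let $\theta\ne1$. Then the preimage of a null set under $\mathcal T$ is null.
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:null}]
Fix one subproblem solution for each multiplier, so that $y_0$ determines the whole trajectory. Let $\mathcal E$ be the set in the statement, and let $y_0\in\mathcal E$ have limit $\bar y$. Take the vector $\A(uv^\top+vu^\top)$ provided by visibility, subtract its projection onto $\range\A_V$, and normalize. This gives a unit vector
\[
g=\A(GV^\top+VG^\top),\qquad \range G\subseteq\ker Z(\bar y),\qquad g\perp\range\A_V .
\]
Since $\ip gw=2\tr(G^\top(\A^*w)V)$, we also have $g\perp L$. Fix one such $G$ for each limit $\bar y$.

For an integer $j\ge1$, let $\Omega_j$ consist of those $y_0\in\mathcal E$ for which
\[
\nm G\le j,\qquad \sup_{t\ge0}\nm{X_t-\Xs}\le\tfrac12\sigma_{\min>0}(\Xs),\qquad
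\sum_{t\ge0}a^{-t}\bigl(\sqrt{\pi_t}+\sqrt{\zeta_t}\bigr)\le\eta_j,
\]
where $\eta_j>0$ is chosen below. By Proposition~\ref{prop:decay}, every trajectory starting in $\mathcal E$ enters some $\Omega_j$. By Lemma~\ref{lem:pull}, it suffices to show that each $\Omega_j$ is null.

Let $y_0,y_0'\in\Omega_j$. Use primes for the second trajectory, and take $g$ and $G$ from the first. Put $d_t=\ip g{y_t-y_t'}$.

\underline{The alternating mode has amplitude zero.}
By \eqref{eq:E}, $g\perp\range\A_V$, and Proposition~\ref{prop:decay},
\[
\ip g{y_t'-\bar y'}=\ip g{w_t'+\rho\A E_t'}=O\bigl(\nm{w_t'}+\sqrt{\pi_t'}\bigr)=o(a^t).
\]
The same holds without primes, and $\ip g{\bar y-\bar y'}=0$. So $d_t=o(a^t)$. Solving $d_{t+1}=-ad_t+\theta\ip g{z_t-z_t'}$ backward gives
\begin{equation}\label{eq:d0}
|d_0|\le\frac\theta a\sum_{t\ge0}a^{-t}\,|\ip g{z_t-z_t'}| .
\end{equation}

\underline{The mode is weakly coupled to the others.}
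Put $D_t=Z_t-Z_t'$, so that $\ip g{z_t-z_t'}=-2\tr(G^\top D_tV)$. From $Z_t'X_t'=0$ we get
\[
G^\top D_tV\,(V^\top X_t'V)=G^\top Z_tX_t'V-G^\top D_tP_\perp X_t'V .
\]
By \eqref{eq:mono} and \eqref{eq:fejer},
\[
\nm{Z_t^{1/2}X_t'^{1/2}}_F^2=\ip{Z_t}{X_t'}\le\frac{\nm{y_0-y_0'}^2}{4\rho},\qquad
\nm{D_t}\le\nm\A\,\nm{y_0-y_0'}.
\]
Moreover, $\nm{G^\top Z_t^{1/2}}_F^2\le j^2\zeta_t$ and $\nm{P_\perp X_t'}_F^2\le\nm{X_t'}\pi_t'$. The definition of $\Omega_j$ bounds $X_t'$ and $(V^\top X_t'V)^{-1}$. Hence, with $c_1$ depending only on the SDP and $\rho$,
\[
|\ip g{z_t-z_t'}|\le c_1j\bigl(\sqrt{\zeta_t}+\sqrt{\pi_t'}\bigr)\nm{y_0-y_0'} .
\]

\underline{Conclusion.}
Choose $\eta_j=a/(4\theta c_1j)$. Then \eqref{eq:d0} gives $|\ip g{y_0-y_0'}|\le\frac12\nm{y_0-y_0'}$. Split $\Omega_j$ into finitely many pieces, on each of which $g$ is within $1/4$ of a fixed unit vector $g_0$. Any two points of one piece satisfy $|\ip{g_0}{y_0-y_0'}|\le\frac34\nm{y_0-y_0'}$. The piece is therefore a Lipschitz graph over a subset of $g_0^\perp$, and so it is null.
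\end{proof}

\section{Sensitivity of assumptions in Theorem~\ref{thm:main}}\label{sec:sens}

Our first example shows that a positive lower bound on the quantity $\chi$ in \eqref{eq:chi} is necessary. Note that $\chi\le0$ whenever $\theta\le1$. The Barvinok--Pataki rank is the largest $l$ with $l(l+1)/2\le m$. No uniquely solvable subproblem can exceed it \cite[Section 3.2]{dly}.

\begin{thm}[Necessity of over-relaxation]\label{thm:neg}
For each $k\ge2$ there is an SDP with $n=k+1$ and $m=\frac{k(k+1)}2+1$ that satisfies Assumption~\ref{as} with $\rs=1$, satisfies condition (i) of Lemma~\ref{lem:vis}, and has the following properties for all $\rho>0$ and $\theta\in(0,2)$.

(1) If $\chi<1/2$, there is an open set of starts, with $0$ in its closure, from which $y_t$ converges to the deficient solution $0$. For every $t\ge0$ the subproblem has a unique solution, of rank $k$, and $\lambda_k(X_t)$ is comparable to $\nm{y_t}$.

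(2) If $\chi>1$, the limit is strictly complementary for almost every start with $\nm{y_0}\le1/2$.
\end{thm}

\begin{proof}
Identify $\R^m$ isometrically with $\Sym^k\times\R$. In $\Sym^k$, let $E=e_1e_1^\top$ and $D=(I-E)/\sqrt{k-1}$, so that $\nm D_F=1$. Define the data by
\[
Z(Y,s)=\begin{bmatrix}Y+sD&se_1\\ se_1^\top&1\end{bmatrix},\qquad b=-(E,0).
\]
Thus $\ip CX=X_{nn}$ and $\A X=-(S,\ip DS+2X_{1n})$, where $S$ is the leading $k\times k$ block of $X$. The unique solution is $\Xs=e_1e_1^\top$, and $(I-E,0)$ is strictly complementary. Also $Z(I,0)\succ0$. Since $\A X$ determines the first column of $X$, condition (i) holds.

\underline{Part (1).}
Use the linear coordinates $\Xi=Y+sD$ and $h=s-\frac12\ip D\Xi$. For $y$ near $0$, let $\tau$ be the unique real solution of
\begin{equation}\label{eq:tau}
\tau(1+\rho-\Xi_{11}+\tau^2)=h .
\end{equation}
Put
\[
z=(\tau^2E-\tau D,\ \tau),\qquad S=E+\frac{\tau^2E+(s-\tau)D-\Xi}\rho,\qquad
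X=\begin{bmatrix}I\\-\tau e_1^\top\end{bmatrix}S\begin{bmatrix}I&-\tau e_1\end{bmatrix}.
\]
Then $Z(z)=ff^\top$ with $f=\tau e_1+e_n$, and $Xf=0$. The matrix component of $y-z=\rho(\A X-b)$ is the definition of $S$, and the scalar component is \eqref{eq:tau}. So \eqref{eq:kkt} holds whenever $S\succeq0$. In that case $X$ is the only solution, since every solution annihilates $f$ and has leading block $S$. The multiplier update is then
\[
h^+=(1-\theta)h+\theta\tau,\qquad \Xi^+=(1-\theta)\Xi+\theta\tau^2E .
\]

Let $c=\rho/(4(1+\rho)\sqrt{k-1})$, and consider the open set
\[
\Omega=\{y:\ 0<h<\epsilon,\ \nm\Xi_F<ch\}.
\]
On $\Omega$ we have $\tau=h/(1+\rho)+O(h^2)$ and $|s-h|\le ch/2$. So the trailing $(k-1)\times(k-1)$ block of $\rho S$ is at least $(\frac52c-O(h))hI$. Also $S=E+O(h)$. For small $\epsilon$, a Schur complement shows that $S\succ0$, with $\lambda_k(S)$ comparable to $h$.

Put $\beta=1-\theta+\theta/(1+\rho)<1$. The condition $\chi<1/2$ is equivalent to $\beta>|1-\theta|$. On $\Omega$,
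\[
h^+=(\beta+O(h))h,\qquad \nm{\Xi^+}_F\le(|1-\theta|+O(h))\,ch .
\]
For small $\epsilon$, the set $\Omega$ is therefore invariant, and $y_t\to0$. The limit is deficient because $Z(0)$ has rank one.

\underline{Part (2).}
Since $0\in\mathcal Y$, Lemma~\ref{lem:lin} shows that the limit is $\bar y=(\bar Y,0)$ with $\bar Ye_1=0$ and $0\preceq\bar Y\preceq\frac12I$. Here $L=\{(Y,0):Ye_1=0\}$. A vector of $N\cap L^\perp$ has the form $w=(e_1q^\top+qe_1^\top,s)$ with $q\in\range\bar Y$, and
\[
\ip w{Mw}=2q^\top\bar Y^\dagger q+2s^2\ge2\nm w^2 .
\]
So $\mu\ge2$. For $P\succeq0$ with range in $U$, we have $\A P=-(P,\ip DP)$ and $\Pi_L\A P=-(P,0)$, so $\sigma^2\ge1/2$. Thus $\alpha(\bar y)\ge1$, and Proposition~\ref{prop:null} applies.
\end{proof}

In particular, the constant $1$ in the condition $\chi\alpha(\bar y)>1$ of Proposition~\ref{prop:null} is optimal up to a factor of two, since $\alpha(0)=1$ in this example. Our second example shows that a large $\chi$ does not replace visibility.

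\begin{prop}[Necessity of visibility]\label{prop:invisible}
Fix $\theta\in(1,2)$. For every $\rho>1/(2(\theta-1))$ there is an SDP with $n=4$ and $m=3$ satisfying Assumption~\ref{as}, on which a nonempty open set of starts in $\mathcal S_2$ converges to a deficient solution. The constant $\kappa_2$ of these SDPs stays bounded as $\rho\to\infty$.
\end{prop}

\begin{proof}
Let $a=\theta-1$ and $\eta=(2a\rho)^{-1/2}$, and let $c$ be chosen below. Take $b=-(1,0,0)$ and
\[
Z(s,u,x)=\begin{bmatrix}s&0&u&0\\0&x+cs&0&u\\u&0&1&\eta u\\0&u&\eta u&1\end{bmatrix}.
\]
Then $\ip CX=X_{33}+X_{44}$ and
\[
\A X=-\bigl(X_{11}+cX_{22},\ 2X_{13}+2X_{24}+2\eta X_{34},\ X_{22}\bigr).
\]
Assumption~\ref{as} holds with $\Xs=e_1e_1^\top$ and $\ys=(0,0,1)$. The solution $0$ is deficient. It is not visible, since $\A(e_1e_2^\top+e_2e_1^\top)=0$.

For parameters $(\ell,\tau,\omega)$ near $(1,0,1)$, put
\[
\varphi=\frac{\tau^2}{1-\eta^2\tau^2},\qquad h=-\frac{\eta\tau}\omega,\qquad
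z=\bigl(\varphi(1+\omega h^2),\ \tau,\ \varphi(1+\omega)-c\varphi(1+\omega h^2)\bigr).
\]
The Schur complement of the trailing $2\times2$ block of $Z(z)$ is
$\omega\varphi\left[\begin{smallmatrix}h^2&-h\\-h&1\end{smallmatrix}\right]$.
So $Z(z)\succeq0$, and it has a kernel vector $f=(1,\,h,\,-\tau+O(\tau^3),\,O(\tau^2))$ that is rational in the parameters. Let $X=\ell ff^\top$ and $y^{(q)}=z+q(\A X-b)$. By \eqref{eq:kkt}, $\mathcal T(y^{(\rho)})=y^{(-a\rho)}$.

For $\tau\ne0$ and $q\in\{\rho,-a\rho\}$, the point $y^{(q)}$ is given in the coordinates $(s,u,x/u^2)$ by
\[
\Psi_q(\ell,\tau,\omega)=\Bigl(q(1-\ell)+O(\tau^2),\ \ \tau(1+2q\ell)+O(\tau^3),\ \
\frac{1+\omega-c-q\ell\eta^2/\omega^2}{(1+2q\ell)^2}+O(\tau^2)\Bigr).
\]
Since $1+2q\neq0$, this rational map extends smoothly to a neighborhood of $(1,0,1)$. Its Jacobian at that point is lower triangular, with diagonal entries
\[
-q,\qquad 1+2q,\qquad \frac{1+2q\eta^2}{(1+2q)^2}.
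\]
Put $\beta=\frac{1-2a\rho}{1+2\rho}\in(-a,0)$ and $c=2+\frac{1+\beta^2/a}{2(1-\beta^2)}$. Then $\Psi_\rho(1,0,1)=\Psi_{-a\rho}(1,0,1)$. This point is a fixed point of $\Psi_{-a\rho}\circ\Psi_\rho^{-1}$ with eigenvalues $-a$, $\beta$, and $0$, so it is attracting. Nearby points with $u\ne0$ keep $u\ne0$, and they represent trajectories of \eqref{eq:alm} with $y_t\to0$.

As $\rho\to\infty$, the numbers $c$ and $\eta$ stay bounded, while $\delta=\varsigma=\nm{Z(\ys)}=1$. So $\kappa_2$ stays bounded.
\end{proof}

\section{Conclusions}

The low-rank theory of ALM subproblems applies near strictly complementary multipliers, and the classical method need never reach them. A multiplier step longer than one, with a large enough penalty, reaches them from almost every start under the visibility condition. Our result is asymptotic: it does not bound the number of iterations before the rank settles. Such a bound, and an extension to SDPs with several primal solutions, remain open.

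\appendix

\section{Proofs of the auxiliary lemmas}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Every $y\in\mathcal Y$ gives a triple $(y,\Xs,y)$ satisfying \eqref{eq:kkt}. So $\nm{y_t-y}$ is nonincreasing by \eqref{eq:fejer}, and $y_t$ and $z_t$ are bounded.

Let $z'$ be the projection of $z_t$ onto $\ys+L$, and let $d=\nm{z_t-z'}$. Then
\[
\varsigma^2d^2\le\nm{Z(z_t)V}_F^2\le\nm{Z(z_t)}\tr(V^\top Z(z_t)V)=O(\ip{Z(z_t)}{\Xs}).
\]
We have $Z(z')V=0$ and $Z(z')\succeq-\nm\A\,d\,P_\perp$. So $(z'+s\ys)/(1+s)\in\mathcal Y$ for $s=\nm\A d/\delta$. Hence $\dist(z_t,\mathcal Y)^2=O(\ip{Z(z_t)}{\Xs})$.

Applying \eqref{eq:mono} with the point of $\mathcal Y$ nearest to $z_t$ gives $\rho\ip{Z(z_t)}{\Xs}\le\dist(z_t,\mathcal Y)\nm{y_t-z_t}$. Therefore $\dist(y_t,\mathcal Y)=O(\nm{y_t-z_t})$, and \eqref{eq:fejer} shows that $\dist(y_t,\mathcal Y)$ decays geometrically. So does $\nm{y_{t+1}-y_t}\le\theta\dist(y_t,\mathcal Y)$.
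\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vis}]
Let $\bar y$ be deficient. Take a nonzero $u\in\ker Z(\bar y)$ with $V^\top u=0$, and let $v$ be a column of $V$. If $\bar y$ is not visible, then $\A$ annihilates a matrix $H=uv^\top+vu^\top-VSV^\top$, and $H\ne0$. This contradicts (i).

In case (ii), the SDP minimizes $\frac12\tr X$ with some entries of an off-diagonal block prescribed. If $U_1\Sigma U_2^\top$ is a thin singular value decomposition of the completed block, we may take
\[
V=\frac1{\sqrt2}\begin{bmatrix}U_1\\U_2\end{bmatrix},\qquad
Z(\bar y)=\frac12\begin{bmatrix}I&-\Lambda\\-\Lambda^\top&I\end{bmatrix},\qquad \Lambda^\top U_1=U_2 .
\]
Split $u=(u_1,u_2)$ and $v=(v_1,v_2)$ accordingly. From $u_1=\Lambda u_2$ we get $U_1^\top u_1=U_2^\top u_2$, and $V^\top u=0$ forces both to vanish. The off-diagonal block $u_1v_2^\top+v_1u_2^\top-\frac12U_1SU_2^\top$ of $H$ is then a nonzero tangent vector whose sampled entries vanish. This contradicts (ii).

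For (iii) we use the argument for generic nondegeneracy \cite{aho}. By Sard's theorem, almost every $C$ is a regular value of $(Z,y)\mapsto Z+\A^*y$ with $Z$ ranging over each manifold of symmetric matrices of fixed rank. The normal space of that manifold at $Z$ consists of the symmetric matrices with range in $\ker Z$. Regularity says that $\A$ is injective on this space, which excludes $H$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pull}]
The map $\Pi=\Pi_{\mathcal D}$ is semialgebraic, so it is $C^1$ on an open semialgebraic set with null complement. By the inverse function theorem, it suffices to show that $(1-\theta)I+\theta D\Pi(x)$ is singular only on a null subset. That subset is semialgebraic, so if it is not null, it has an interior point $x$.

Let $J=D\Pi(x)$ and $\Phi_s=s\,\mathrm{id}+(1-s)\Pi$. For $s\ge0$ we have $\Pi\circ\Phi_s=\Pi$. For $s$ near $1$, differentiating gives $D\Pi(\Phi_s(x))\,(sI+(1-s)J)=J$. Hence
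\[
\bigl[(1-\theta)I+\theta D\Pi(\Phi_s(x))\bigr]\bigl(sI+(1-s)J\bigr)=J+s(1-\theta)(I-J).
\]
The determinant of the right side is a polynomial in $s$ that vanishes near $s=1$, so it vanishes identically. But it equals $1$ at $s=1/(1-\theta)$, a contradiction.
\end{proof}

\section{Linear programs}

For linear programs, no threshold, uniqueness, or visibility is needed.

\begin{prop}
Apply \eqref{eq:alm}, with the nonnegative orthant in place of the semidefinite cone, to a solvable linear program. For every $\rho>0$, every $\theta\in(1,2)$, and almost every $y_0$, the limit lies in the relative interior of the dual solution set $\mathcal Y$.
\end{prop}

\begin{proof}
The iterates converge to some $\bar y\in\mathcal Y$ \cite{eb}. By Hoffman's bound, the dual optimality gap of $z_t$ is at least $c\dist(z_t,\mathcal Y)$ for some $c>0$. By \eqref{eq:mono}, it is at most $\dist(z_t,\mathcal Y)\nm{y_t-z_t}/\rho$. So for large $t$ we have $z_t\in\mathcal Y$, and hence $z_t=\Pi_{\mathcal Y}(y_t)$.

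Near $\bar y$, the polyhedron $\mathcal Y$ coincides with $\bar y+\mathcal K$ for a cone $\mathcal K$ with polar $\mathcal K^\circ$. With $v_t=y_t-\bar y$, Moreau's decomposition gives $v_t-v_{t+1}=\theta\Pi_{\mathcal K^\circ}v_t$. Summing over the tail shows that $v_t\in\mathcal K^\circ$, and therefore $v_{t+1}=-(\theta-1)v_t$. Since $v_{t+1}\in\mathcal K^\circ$ as well, $v_t$ is orthogonal to the subspace $L_0$ parallel to $\mathcal Y$.

If $\bar y$ lies in the relative boundary $\partial\mathcal Y$, the trajectory thus meets the null set $\partial\mathcal Y+L_0^\perp$. Lemma~\ref{lem:pull} completes the proof.
\end{proof}

\end{document}
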